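# Minimum-Information LQG Control of Many Loops Is Uncomputable

Claude

*Autonomous unpublished manuscript*

*Abstract*— A controller with limited communication or memory must trade the cost that it incurs against the information that it uses. Fox and Tishby posed this trade-off for memoryless and retentive LQG controllers, and derived optimality conditions for linear control of a single loop. We study the minimal rate per loop when any number of independent copies of a loop may be controlled jointly, so that block coding is possible. We prove that this rate is uncomputable, already for stable, fully observed vector plants with rational data. No algorithm approximates it within any constant factor, even if the cost constraint is relaxed by the same factor. This holds for linear and nonlinear controllers, memoryless or retentive, and for the number of bits of a quantized or finite-state controller. The proof is a reduction from MIP\*=RE. Its main step, for the plants that we construct, extracts a low-rank matrix from an arbitrary controller of low rate and cost, uniformly in the number of loops.

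## I. INTRODUCTION

A feedback controller acts on information that has been sensed, transmitted and possibly stored. When these operations are expensive, the designer needs to know how many bits a given level of performance requires.

If memory is free, the relevant measure is directed information, and its minimum for a linear-quadratic-Gaussian (LQG) task is computed by a semidefinite program [1]. Fox and Tishby instead charge the controller for everything that it holds about the past. They treat memoryless controllers in [2] and retentive (memory-utilizing) controllers in [3]. The fully observed memoryless model is also known as rationally inattentive control [4]. For linear controllers they obtain coupled forward and backward equations, which can have suboptimal solutions.

As noted in [2], causality prevents block coding over time. It does not prevent block coding over independent loops, and this is how sequential rate-distortion theory obtains its operational meaning [5]. The fundamental limit of the model is therefore the least rate per loop over all numbers of loops. One would like a single-letter formula for it, or at least an algorithm. We show that no algorithm exists, and hence no formula that could be evaluated.

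Recent work has extended the directed-information theory to nonlinear plants [6] and has studied its single-letterization [7]. On the negative side, static output-feedback stabilization is NP-hard [8]. That obstacle needs an unstable and partially observed plant, whereas our plants are stable and fully observed.

Undecidability is known in network coding [9]. The closest earlier work is [10], which proves that the capacity of Gaussian networks is uncomputable. It passes from the nonlocal games of MIP\*=RE [11] to orthogonality constraints on subspaces, and our first step follows the same route. A network, however, has many separate terminals. Here a single controller sees the whole state and can coordinate all of its actions, so the subspaces must be recovered from its information rate and cost alone.

Our contribution has three parts. First, we prove that the many-loop rate cannot be approximated by any algorithm within a constant factor, or within any computable factor $\ell^{o(1)}$, where $\ell$ is the number of inputs per loop. One reduction covers all the controller classes of Section III.

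Second, we prove the converse that this requires. It rests on an inverse theorem for sums of nearly independent random vectors: if adding them does not increase the error of estimation in Gaussian noise, then that error lies near a subspace of correspondingly small dimension. This is in the spirit of Hochman's inverse theorem for entropy in a fixed dimension [12]; see [13] for dimension bounds in the exact discrete setting. We need, and obtain, constants that are independent of the dimension.

Third, we draw the consequences for design. The single-loop optimum can overestimate the many-loop rate by an arbitrary factor, and no computable number of loops closes the gap for all plants.

Section II defines the task and Section III the controllers and their rates. Section IV gives the reduction, the main theorem and its consequences. The lemmas are proved in the Supplementary Material (SM).

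## II. CONTROL TASK

*Definition 1:* A LQG task $\langle A,B,C,\Sigma_\xi,\Sigma_\epsilon,Q,R\rangle$ has dynamics and cost rate

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t,\qquad \mathcal J_t=\tfrac12(x_t^\intercal Qx_t+u_t^\intercal Ru_t),$$

where $u_t\in\mathbb R^\ell$, the noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$ are all independent, and $\Sigma_\xi,\Sigma_\epsilon,Q,R$ are positive semidefinite. The task is *stable* if $A$ has spectral radius below 1, and *fully observed* if $C=I$ and $\Sigma_\epsilon=0$.

We only consider stable tasks, and draw $x_1$ from the stationary distribution of the uncontrolled plant.

*Definition 2:* The $N$-loop task consists of $N$ independent copies of the plant. We write $x_t,y_t,u_t$ for the stacked variables and $\mathcal J_t$ for the sum of the cost rates. The cost per loop of a controller $\pi$ is

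$$\mathcal J_\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\mathbb E_\pi[\mathcal J_t].$$

We arrange $u_t\in\mathbb R^{\ell N}$ in $\ell$ blocks of length $N$, one for each input. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|V\|^2=\mathbb E|V|^2$ for a random vector, and $[n]=\{1,\dots,n\}$. Information is measured in bits. The letter $Z$ denotes a standard Gaussian vector independent of the variables to which it is added and of those conditioned on.

## III. BOUNDED CONTROLLERS

### A. Control model

*Definition 3:* An *unrestricted* controller chooses $u_t$ as a measurable function of the history $(x^t,y^t)$ of all loops and of a random seed. The seed is independent of the initial state and the noises. A part $w$ of the seed may be designated as free common randomness.

The controllers of practical interest are more limited. The table lists the classes that we consider, each with its information rate $\mathcal I_t$. LTI stands for linear-Gaussian time-invariant.

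| Class | Control law | Rate $\mathcal I_t$ |
|---|---|---|
| Unrestricted | Definition 3 | $\mathbb I[x_t;u_t\mid w]$ |
| Memoryless | $u_t\sim\pi_t(\cdot\mid y_t)$ | $\mathbb I[y_t;u_t]$ |
| Memoryless LTI [2] | $u_t=Hy_t+\eta_t$, with $\eta_t$ white Gaussian | $\mathbb I[y_t;u_t]$ |
| Retentive, general or LTI [3] | $z_t\sim\pi_t(\cdot\mid z_{t-1},y_t)$, $u_t\sim\pi_t(\cdot\mid z_t)$ | $\mathbb I[z_{t-1},y_t;z_t]$ |
| Quantized | $u_t=f(y_t)$, where $f$ takes $K$ values | $\log K$ |
| Finite-state | retentive, with $K$ memory states | $\log K$ |

### B. Information considerations

The rate per loop is

$$\mathcal I_\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\mathcal I_t.$$

A controller *attains* $(c,r)$ if $\mathcal J_\pi\le c$ and $\mathcal I_\pi\le r$.

By the data-processing inequality, every rate in the table is at least the unrestricted rate of the same controller, with $w$ constant for the restricted classes. Moreover, every class contains the memoryless LTI controllers or the quantized controllers, at no greater rate (take $z_t=u_t$). It therefore suffices to prove a converse for unrestricted controllers, and achievability for these two small classes.

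*Problem 1:* Given a task, a class of controllers and a cost level $c$, find

$$\mathcal I^\infty(c)=\inf_N\ \inf\{\mathcal I_\pi:\ \pi\text{ is an $N$-loop controller in the class},\ \mathcal J_\pi\le c\}.$$

For $N=1$ and memoryless LTI controllers, the inner problem is that of [2].

## IV. MAIN RESULT

### A. Reduction from the halting problem

The reduction passes through a low-rank matrix completion problem. Its conclusion is Theorem 1 below.

*Definition 4:* A *pattern* with parameters $(q,L)$ consists of sets $\mathcal N_j\subseteq[\ell]$ with $j\in\mathcal N_j$, for $j\in[\ell]$, where $\ell=qL$. Let $P_j$ be the projection of $\mathbb R^{\ell N}$ onto the blocks in $\mathcal N_j$, and let $E_j:\mathbb R^N\to\mathbb R^{\ell N}$ be the embedding into block $j$. A matrix $X\in\mathbb R^{\ell N\times\ell N}$ with block columns $X_j$ has *defect*

$$\operatorname{def}(X)=\sum_j\|P_jX_j-E_j\|_F^2.$$

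It is an *exact completion* if

$$\operatorname{rank}X\le2LN,\qquad\|X\|_F^2\le q^2LN,\qquad\operatorname{def}(X)=0,$$

and a *$\Lambda$-completion* if

$$\operatorname{rank}X\le\Lambda LN,\qquad\|X\|_F^2\le\Lambda q^2LN,\qquad\operatorname{def}(X)\le\frac N{16\Lambda}.$$

A pattern thus asks for identity blocks on the diagonal and for zero blocks in specified places. This is a norm-bounded form of the fractional Haemers bound [14], and is related to the projective rank [15].

*Lemma 1:* Let $\Lambda(\ell)=\ell^{o(1)}$ be a computable positive integer function. There is an algorithm that maps a Turing machine to integers $q,L$ and a finite list of patterns with these parameters, such that:

1) If the machine halts, some pattern has an exact completion for some $N$.
2) Otherwise, no pattern has a $\Lambda(qL)$-completion for any $N$.

*Proof:* See SM, Appendix I. $\square$

We next turn a pattern into a task. Given a positive integer $\gamma$, the desired gap, set

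$$b=(10^6\gamma\ell)^8,\quad M=2^{8b},\quad W=2^{40b},\quad\Delta=2^{-70b},\quad c=3q^2L,\quad r=150Lb.\tag{1}$$

The plant has one source for each index $i=(j,a,k)$ in $\mathcal S=[\ell]\times[2b]\times[M]$. Here $j$ is a column, $a$ is a scale and $k$ is a copy. We will use the bounds

$$\ell\le c\le3\ell^2,\qquad8b\ell\gamma c\le2^b,\qquad|\mathcal S|\le2^{9b}.\tag{2}$$

Choose distinct primes $p_i$. By the Chinese remainder theorem, choose positive lags $\tau_i$ with $\tau_i\equiv1\pmod{p_i}$ and $\tau_i\equiv0\pmod{p_{i'}}$ for $i'\ne i$. Let $\tau=\sum_i\tau_i$ and $\rho=1-\Delta/\tau$, and write $\nabla_if_t=f_t-f_{t-\tau_i}$. In each loop, the sources are the independent scalar processes

$$s_{i,t}=\rho\,s_{i,t-p_i}+\xi_{i,t-1};\qquad\xi_{i,t}\sim\mathcal N\big(0,\tfrac12(1-\rho^2)\big).$$

Each has variance $\frac12$, and its values in different residue classes modulo $p_i$ are independent. For each $t$, the stacked vectors

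$$g_{i,t}=\nabla_is_{i,t}\in\mathbb R^N,\qquad i\in\mathcal S,$$

are therefore independent standard Gaussians. In contrast, for $i'\ne i$ each coordinate of $\nabla_{i'}s_{i,t}$ has variance at most $1-\rho^\tau\le\Delta$. The difference $\nabla_i$ thus isolates source $i$.

*Definition 5:* The task of the pattern is fully observed, and its state $x_t$ consists of $s_{i,t},\dots,s_{i,t-\tau-1}$ for all $i$, together with $u_{t-1},\dots,u_{t-\tau-1}$. Its cost rate is $\mathcal J_t=\phi_{t-1}$, where

$$\phi_t=\frac1{2bM}\sum_i|2^a\nabla_iu_t|^2+W\sum_i|2^aP_j\nabla_iu_t-E_jg_{i,t}|^2+W\sum_{\{i,i'\}}|\nabla_i\nabla_{i'}u_t|^2,\tag{3}$$

and the last sum is over unordered pairs of distinct indices.

The cost rate is a sum over loops of one positive semidefinite quadratic form in the state. The data are rational and do not depend on $N$. The task is stable, since the nonzero eigenvalues of $A$ are $p_i$-th roots of $\rho$.

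The first term of (3) bounds the response to each source. The second makes that response follow the pattern, and the third makes the responses add. A completion meets these demands at a rate proportional to its rank.

*Lemma 2:* If $\operatorname{def}(X)=0$ and $\|X\|_F^2\le q^2LN$, then on $N$ loops both a memoryless LTI controller and a quantized controller attain $(\frac52q^2L,\ 71b\operatorname{rank}(X)/N)$. In particular, for an exact completion they attain $(c,r)$.

*Proof:* See SM, Appendix II. $\square$

The converse is harder, because a controller can fill the free blocks of its responses with arbitrary functions of all the sources. To find linear structure in such responses we use the minimum mean square error (MMSE). For a square-integrable random vector $U\in\mathbb R^D$ and a $\sigma$-field $\mathcal C$, let

$$m_\nu(U|\mathcal C)=\big\|U-\mathbb E[U\,|\,U+\sqrt\nu Z,\mathcal C]\big\|^2\in[0,\nu D].$$

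*Definition 6:* A pair $(U,V)$ is *$\eta$-saturated* given $\mathcal C$ if the following hold, and also hold with $U$ and $V$ exchanged:

$$m_\nu(U|\mathcal C)\le m_\nu(U|\mathcal C,V)+\eta D,\qquad\nu\in\{\tfrac12,1\},\tag{4a}$$
$$m_1(U+V|\mathcal C)\le m_1(U|\mathcal C)+\eta D,\tag{4b}$$
$$m_1(U+V|\mathcal C)\le m_{1/2}(U|\mathcal C)+m_{1/2}(V|\mathcal C)+\eta D.\tag{4c}$$

Condition (4a) is a weak form of independence. The other two say that the sum is no harder to estimate than its terms. Independent vectors spread widely over a common subspace are saturated. The next lemma shows that, at the scale of the noise, every saturated pair behaves in this way.

*Lemma 3:* Let $(U,V)$ be $\eta$-saturated given $\mathcal C$, with $\eta\le1$, and let $\mathcal B=\sigma(\mathcal C,V)$. There is a $\mathcal B$-measurable orthogonal projection $\Pi$ with $\mathbb E\operatorname{rank}\Pi\le2m_1(U|\mathcal C)$, such that

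$$\big\|(I-\Pi)\big(U'-\mathbb E[U'|U'+Z,\mathcal B]\big)\big\|\le33\,\eta^{1/4}\sqrt D$$

for every $U'$ for which $(U',V)$ is $\eta$-saturated given $\mathcal C$, including $U'=U$.

*Proof:* See SM, Appendix III. $\square$

We apply this to random sums of the controller's responses. The information rate bounds the rank of $\Pi$. Changing one term of a sum then shows that the linear part of each response lies near the range of $\Pi$.

*Lemma 4:* If an unrestricted controller attains $(\gamma c,\gamma r)$ on $N$ loops of the task of a pattern, then the pattern has a $6000\gamma$-completion with the same $N$.

*Proof:* See SM, Appendix IV. $\square$

*Theorem 1:* Let $\gamma(\ell)=\ell^{o(1)}$ be a computable positive integer function, such as a constant. There is an algorithm that maps a Turing machine to positive integers $\ell,c,r$ and a finite list of stable, fully observed LQG tasks with rational data and $\ell$ inputs, such that:

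1) If the machine halts, then for some task in the list and some $N$, both a memoryless LTI controller and a quantized controller attain $(c,r)$.
2) Otherwise, no unrestricted controller attains $(\gamma(\ell)c,\gamma(\ell)r)$, for any task in the list and any $N$.

*Proof:* Apply Lemma 1 with $\Lambda=6000\gamma$, and form the task of each pattern with gap $\gamma(\ell)$. The first claim follows from Lemma 2 and the second from Lemma 4. $\square$

The theorem remains true with $Q$ and $R$ positive definite. Adding a multiple of the identity to them can only increase the cost. The controllers of Lemma 2 have slack in their cost, and their second moments per loop have a computable bound independent of $N$, so a small enough rational multiple preserves the first claim.

### B. Phenomenology

In the following corollaries, $\gamma=\gamma(\ell)$ is as in Theorem 1, tasks are stable, fully observed and rational, and $\mathcal I^\infty$ refers to any one class in the table. The value $\mathcal I^\infty(c)$ is finite for all the tasks that we construct, by Lemma 2 with $X=I$.

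*Corollary 1:* No algorithm, given a task and a rational $c$ with $\mathcal I^\infty(c)<\infty$, always returns a rational number $\hat{\mathcal I}$ with

$$\gamma^{-1}\mathcal I^\infty(\gamma c)-\gamma\ \le\ \hat{\mathcal I}\ \le\ \gamma\,\mathcal I^\infty(c)+\gamma.$$

In particular, $\mathcal I^\infty$ is not computable.

*Proof:* Apply Theorem 1 with gap $4\gamma^2$. If the machine halts, then $\hat{\mathcal I}\le2\gamma r$ for some task in the list. Otherwise $\hat{\mathcal I}\ge3\gamma r$ for all of them. This would decide the halting problem. $\square$

For the finite-state class, this says that the number of memory bits per loop needed for LQG control cannot be approximated. The next result shows that the benefit of joint control can appear arbitrarily late.

*Corollary 2:* Let $N_0$ be any computable function of a task and a pair $(c,r)$. There are a task and a pair $(c,r)$ attained by memoryless LTI and quantized controllers on some number of loops, such that no unrestricted controller attains $(\gamma c,\gamma r)$ on at most $N_0$ loops.

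*Proof:* Otherwise, by Lemmas 1, 2 and 4, a machine would halt if and only if one of its patterns had a $6000\gamma$-completion with $N\le N_0$. For fixed $N$, the existence of a completion is a first-order statement over the reals, and is decidable by Tarski's theorem. $\square$

With $N_0=1$, the optimum of the problem in [2] can exceed, by an arbitrary factor, the bit rate per loop of a deterministic memoryless quantizer for several loops.

*Corollary 3:* Consider any algorithm that lists only true statements of the form "this task has $\mathcal I^\infty(c)>r$". There are a task and positive integers $c,r$ with $\mathcal I^\infty(\gamma c)\ge\gamma r$, whose statement is never listed.

*Proof:* Otherwise a machine would fail to halt if and only if the statements for all of its tasks were eventually listed. The non-halting machines cannot be enumerated. $\square$

Hence no effective hierarchy of lower bounds, such as convex relaxations with auxiliary Gaussian variables, comes within a constant factor of the many-loop rate for all plants.

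## V. DISCUSSION

We have shown that the many-loop limit of minimum-information LQG control cannot be computed or approximated. The difficulty needs neither instability nor partial observation. It comes from charging the controller for information that it carries over from earlier steps, since without this charge the problem is the convex one of [1].

The result concerns the worst case. Our plants have many inputs and very long delay lines, and their process noise is singular, as the model of [2] allows. We do not claim uncomputability for a fixed number of loops or for a fixed state dimension. It would be interesting to know whether it occurs with a single input per loop.

Fox and Tishby conjecture that LTI controllers are optimal under suitable conditions [2]. Our result is compatible with that conjecture. It shows, however, that linearity does not make the many-loop problem tractable, because the limit is uncomputable within the LTI class itself. A computable theory must restrict the plants.

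# Supplementary Material

## APPENDIX I
## PROOF OF LEMMA 1

In this appendix we derive the patterns from nonlocal games. They are variants of the game graph of [17], which is used for a gapped reduction in [18].

A nonlocal game has finite sets of questions and answers, a distribution on pairs of questions, and a predicate that accepts or rejects the two players' answers. A strategy consists of a finite-dimensional bipartite state $\psi$ and a measurement for each player and question. The value $\operatorname{val}^*$ is the supremum of the acceptance probability. We use two known results.

*MIP\*=RE* [11, Section 12]: There is an algorithm that maps a Turing machine to an explicitly given game. If the machine does not halt, then $\operatorname{val}^*\le\frac12$. If it halts, the game has a finite-dimensional strategy of value 1 that is projective and consistent. That is, the players have the same Hilbert space, and each measurement operator $P$ of either player is a projection with $(P\otimes I)\psi=(I\otimes P)\psi$.

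*Parallel repetition* [16, Theorem I.2]: Suppose that the two questions are independent, each player has $L_0\ge2$ answers, and $\operatorname{val}^*\le1-\varepsilon$. Then the $k$-fold repeated game has value at most $(1-\varepsilon^3)^{\Omega(k/\log L_0)}$, with an absolute implied constant.

**The game.** Start from the game of [11], padded so that the players have a common answer set. Let the new question set be the disjoint union of the two question sets, of size $q_0$, and ask independent uniform questions. Reject only if the two questions, in some order, form a pair of positive probability in the original game and the original predicate rejects the answers.

If the machine does not halt, every strategy loses on some such pair with probability at least $\frac12$. The new game then has value at most $1-1/(2q_0^2)$. Repeat it $k$ times, obtaining a game $G$ with $q=q_0^k$ questions and $L=L_0^k$ answers. The repetition bound decays exponentially in $k$, while $\Lambda(qL)=2^{o(k)}$. We can therefore compute a $k$ such that, with $\Lambda=\Lambda(qL)$,

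$$\operatorname{val}^*(G)<(4\Lambda)^{-6}\quad\text{if the machine does not halt.}\tag{I.1}$$

Note that $G$ always accepts when the two questions are equal.

**The patterns.** List one pattern for each function $f:[q]\times[L]\to[L]$, which labels each *slot* $s\in[L]$ of each question $\alpha$ with an answer. The indices of the pattern are the pairs $(\alpha,s)$. Put $(\alpha,s)\in\mathcal N_{(\alpha',s')}$ if $\alpha=\alpha'$, or if $G$ rejects the answers $f(\alpha,s),f(\alpha',s')$ to the questions $\alpha,\alpha'$.

**Halting machines.** Consistency implies that each projection of the perfect strategy commutes with the reduced density matrix of $\psi$. Restrict all projections to the support of that matrix. If $P,P'$ correspond to a rejected pair of answers, then

$$(PP'\otimes I)\psi=(P\otimes P')\psi=0,$$

so $PP'=0$ on the support. Take $k$-fold tensor products, and regard the complex space as a real space $\mathbb R^N$. This gives orthogonal projections $P_\alpha^a$ with $\sum_aP_\alpha^a=I$, and with $P_\alpha^aP_{\alpha'}^{a'}=0$ whenever $G$ rejects.

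The range of $P_\alpha^a\otimes I_{2L}$ contains $\lfloor2L\operatorname{rank}(P_\alpha^a)/N\rfloor$ mutually orthogonal subspaces of dimension $N$. Summing over the $L$ answers gives more than $2L-L=L$ such subspaces. Choose $L$ of them, let $U_{\alpha,s}:\mathbb R^N\to\mathbb R^{2LN}$ be isometries onto them, and let $f(\alpha,s)$ be the corresponding answers.

The matrix with blocks $U_{\alpha,s}^\intercal U_{\alpha',s'}$ has defect 0 for the pattern of $f$, and rank at most $2LN$. Its $LN\times LN$ submatrix for each pair $(\alpha,\alpha')$ is a contraction, so its squared Frobenius norm is at most $q^2LN$. It is an exact completion.

**Non-halting machines.** Suppose that $X$ is a $\Lambda$-completion of the pattern of some $f$. We construct a strategy that contradicts (I.1). Write $n=LN$ and $d=\operatorname{rank}X\le\Lambda n$. The singular value decomposition gives $X=UV^\intercal$, where $U$ and $V$ have $d$ columns and

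$$\|U\|_F^2=\|V\|_F^2\le\sqrt d\,\|X\|_F\le\Lambda qn.$$

Let $U_\alpha$ be the $n$ rows of $U$ that belong to question $\alpha$. Let $F_\alpha$ be the spectral projection of $U_\alpha U_\alpha^\intercal$ onto the eigenvalues at most $8\Lambda$. Define $F'_\alpha$ likewise from $V$. The block-diagonal projections $F$ and $F'$ each have corank at most $qn/8$, so $\operatorname{tr}(FF')\ge\frac34qn$.

Let $Y=FXF'$. The pattern prescribes the identity on each diagonal $n\times n$ submatrix of $X$. Hence

$$\operatorname{tr}Y\ge\tfrac34qn-\sqrt{qn\operatorname{def}(X)}\ge\tfrac12qn,\qquad\|Y\|_F^2\ge\frac{(\operatorname{tr}Y)^2}d\ge\frac{q^2n}{4\Lambda}\ge4\operatorname{def}(X).$$

Let $Y_+$ retain those $N\times N$ blocks of $Y$ whose labels are accepted. The pattern prescribes zero in all other blocks, so

$$\|Y\|_F^2=\langle Y,X\rangle\le\|Y_+\|_F\|X\|_F+\|Y\|_F\sqrt{\operatorname{def}(X)}.$$

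The last term is at most $\frac12\|Y\|_F^2$, which gives

$$\|Y_+\|_F^2\ge\frac{\|Y\|_F^4}{4\|X\|_F^2}\ge\frac{q^2n}{64\Lambda^3}.$$

Let $\tilde U_{\alpha,s}$ and $\tilde V_{\alpha,s}$ be the $N\times d$ blocks of $FU$ and $F'V$. The players share a maximally entangled state of dimension $d$. On question $\alpha$, the first player measures with the operators $\tilde U_{\alpha,s}^\intercal\tilde U_{\alpha,s}/(8\Lambda)$ and answers $f(\alpha,s)$. These operators sum to at most $I$, and the remainder is assigned an arbitrary answer. The second player does the same with $\tilde V$.

The outcomes $s,s'$ occur with probability $\|\tilde U_{\alpha,s}\tilde V_{\alpha',s'}^\intercal\|_F^2/(64\Lambda^2d)$. Therefore

$$\operatorname{val}^*(G)\ge\frac{\|Y_+\|_F^2}{64\Lambda^2d\,q^2}\ge(4\Lambda)^{-6},$$

contradicting (I.1). $\square$

## APPENDIX II
## PROOF OF LEMMA 2

In this appendix we construct the two controllers. The vector

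$$\bar s_t=\sum_i2^{-a}E_js_{i,t}$$

is a linear function of the state, with covariance $\sigma^2I$ for some $\sigma^2\le M$. Let the columns of $V$ be an orthonormal basis of the row space of $X$. Then $V^\intercal\bar s_t/\sigma$ has $\operatorname{rank}X$ independent standard Gaussian coordinates. Each controller reproduces these coordinates with independent centered errors of variance at most $\Delta$, and multiplies the result by $\sigma XV$.

The LTI controller adds $\mathcal N(0,\Delta)$ noise to each coordinate. This uses $\frac12\log(1+1/\Delta)\le71b$ bits per coordinate.

The quantized controller divides $[-\sqrt K,\sqrt K]$ into $K=2^{71b}$ equal cells and rounds each coordinate to the nearest midpoint. Inside the interval the squared error is at most $1/K$. The outside contributes at most $3/K$, by the Gaussian fourth moment. The error is centered by symmetry, and $4/K\le\Delta$.

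In both cases $u_t=X\bar s_t+n_t$, where $\|n_t\|\le\varepsilon:=\sqrt{M\Delta}\,\|X\|_F$. For $t>\tau$, write

$$\nabla_iu_t=2^{-a}X_jg_{i,t}+e_{i,t}.$$

The sources other than $i$ contribute covariance at most $M\Delta I$ to $\nabla_i\bar s_t$, so $\|e_{i,t}\|\le\varepsilon+2\varepsilon$. For $i'\ne i$, the vector $\nabla_{i'}g_{i,t}$ has covariance at most $4\Delta I$. Hence $\|\nabla_i\nabla_{i'}u_t\|\le2\varepsilon+6\varepsilon$ for $t>2\tau$. Since $P_jX_j=E_j$, substitution in (3) gives, for these $t$,

$$\mathbb E\phi_t\le2\|X\|_F^2+\big(18\ell2^{4b}+9W|\mathcal S|2^{4b}+32W|\mathcal S|^2\big)\varepsilon^2\le(2+59\cdot2^{-4b})\|X\|_F^2.$$

This is at most $\frac52q^2LN$. The finitely many earlier steps do not affect the average. $\square$

## APPENDIX III
## PROOF OF LEMMA 3

In this appendix we show that the estimation error of a saturated pair is nearly linear in the noise, and then that the linear map is nearly a projection. The second step below adapts the projection argument for the Fisher information inequality [19].

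Write $\kappa=\eta^{1/4}\sqrt D$, so that $\eta D\le\kappa^2$. We repeatedly use the Pythagorean identity: when the conditioning is refined, the squared distance between the two estimation errors equals the decrease in MMSE.

**Step 1: The error hardly depends on $U$.** Let $S=U+V$. With the same $Z$ throughout, define

$$e=\mathbb E[S|S+Z,\mathcal C]-S,\qquad e_U=\mathbb E[U|U+Z,\mathcal B]-U,\qquad G=\mathbb E[V|V+Z,\mathcal C]-V.$$

Revealing $V$ turns $e$ into $e_U$, so (4a) and (4b) give $\|e-e_U\|^2\le2\eta D$. Revealing $U$ turns both $e$ and $G$ into $\mathbb E[V|V+Z,\mathcal C,U]-V$, which is at squared distance at most $2\eta D$ from $e$ and $\eta D$ from $G$. Thus

$$\|e-G\|\le3\kappa,\qquad\|e_U-G\|\le4\kappa.\tag{III.1}$$

The vector $G$ does not involve $U$. The same bound therefore holds for the error $e_{U'}$ of any $U'$ as in the lemma, and

$$\|e_{U'}-e_U\|\le8\kappa.\tag{III.2}$$

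**Step 2: The error is nearly additive.** Write $Z=(Z_1+Z_2)/\sqrt2$ with $Z_1,Z_2$ independent. Let $Y_1=U+Z_1/\sqrt2$ and $Y_2=V+Z_2/\sqrt2$. Define

$$f_1=\mathbb E[U|Y_1,\mathcal C]-U,\quad\hat f_1=\mathbb E[U|Y_1,Y_2,\mathcal C]-U,\quad\check f_1=\mathbb E[U|Y_1,Y_2,V,\mathcal C]-U,$$

and define $f_2,\hat f_2$ symmetrically for $V$. Given $V$, the observation $Y_2$ adds only independent noise. By (4a), the squared distances $\|f_1-\hat f_1\|^2$, $\|\hat f_1-\check f_1\|^2$ and $\|f_2-\hat f_2\|^2$ are each at most $\eta D$.

The vector $\hat f_2$ is a function of $(Y_1,Y_2,V,\mathcal C)$, and so is orthogonal to $\check f_1$. Hence $|\mathbb E\hat f_1^\intercal\hat f_2|\le\sqrt{\eta D}\sqrt{D/2}$, and

$$\|\hat f_1+\hat f_2\|^2\ge m_{1/2}(U|\mathcal C)+m_{1/2}(V|\mathcal C)-2\eta D-\sqrt{2\eta}\,D.$$

Now $\hat f_1+\hat f_2$ is the error in estimating $S$ from $(Y_1,Y_2,\mathcal C)$, and $Y_1+Y_2=S+Z$. By (4c), $\|e-\hat f_1-\hat f_2\|^2\le5\kappa^2$. Therefore

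$$\|e-f_1-f_2\|\le(\sqrt5+2)\kappa.\tag{III.3}$$

**Step 3: The error is nearly linear.** Condition on $(U,V,\mathcal C)$ and expand in Hermite polynomials of $(Z_1,Z_2)$. Then $e$ is a function of $Z$, while $f_1$ is a function of $Z_1$ and $f_2$ of $Z_2$.

Let $e^{(k)}$ be the component of $e$ of degree $k\ge1$. By Mehler's formula, its projections onto the functions of $Z_1$ and of $Z_2$ each have squared norm $2^{-k}\|e^{(k)}\|^2$. In degree $k$ these two spaces are orthogonal. For $k\ge2$, the squared distance of $e^{(k)}$ from their sum is thus at least $\frac12\|e^{(k)}\|^2$.

By (III.3), the part of $e$ of degree at least 2 has norm at most $\sqrt2(\sqrt5+2)\kappa\le6\kappa$. By (III.1), the corresponding part of $G$ has norm at most $9\kappa$.

The Hermite coefficients of $G$ are $\mathcal B$-measurable. Its constant term is $\mathbb E[G|\mathcal B]$, which has norm at most $4\kappa$ because $\mathbb E[e_U|\mathcal B]=0$. Writing its linear term as $K_0Z$, we obtain

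$$\|e_U-K_0Z\|\le(4+4+9)\kappa=17\kappa.\tag{III.4}$$

**Step 4: The linear map is nearly a projection.** Let $K=\mathbb E[e_Ue_U^\intercal|\mathcal B]$. The vector $Z-e_U$ is a function of $(U+Z,\mathcal B)$, so the orthogonality principle gives $\mathbb E[e_UZ^\intercal|\mathcal B]=K$.

Thus $KZ$ is the best approximation of $e_U$ that is linear in $Z$ with $\mathcal B$-measurable coefficients, and the residual has conditional covariance $K-K^2$. It follows that the eigenvalues of $K$ lie in $[0,1]$, and by (III.4) that $\mathbb E\operatorname{tr}(K-K^2)\le(17\kappa)^2$.

Let $\Pi$ be the spectral projection of $K$ onto the eigenvalues above $\frac12$. Then $\mathbb E\operatorname{rank}\Pi\le2\,\mathbb E\operatorname{tr}K\le2m_1(U|\mathcal C)$, and

$$\|(I-\Pi)e_U\|^2=\mathbb E\operatorname{tr}((I-\Pi)K)\le2\,\mathbb E\operatorname{tr}(K-K^2)\le(25\kappa)^2.$$

Together with (III.2), this proves the lemma. $\square$

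## APPENDIX IV
## PROOF OF LEMMA 4

In this appendix we extract a completion from a controller that attains $(\gamma c,\gamma r)$. Let $D=\ell N$. We use the Gaussian channel bound

$$\mathbb I[V;V+\sigma Z\,|\,\mathcal G]\le\|V\|^2/\sigma^2,\tag{IV.1}$$

which holds for any conditioning $\mathcal G$.

**Step 1: A random time.** Let $t$ be independent of the process and uniform on $\{\tau+1,\dots,\tau+T\}$, and let $\mathcal F_0=\sigma(t,w)$. Costs and rates are nonnegative. For large enough $T$, every shift $0\le\theta\le\tau$ therefore satisfies

$$\mathbb E\phi_{t-\theta}\le2\gamma cN,\qquad\mathbb I[x_{t-\theta};u_{t-\theta}|\mathcal F_0]\le2\gamma rN.\tag{IV.2}$$

Define the responses $d_i=2^a\nabla_iu_t$, and let $g_i=g_{i,t}$. Given $\mathcal F_0$, the $g_i$ are independent standard Gaussians. By (3),

$$\frac1{2bM}\sum_i\|d_i\|^2\le2\gamma cN,\qquad\sum_i\|P_jd_i-E_jg_i\|^2\le\frac{2\gamma cN}W.\tag{IV.3}$$

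**Step 2: Sums of responses carry little information.** Let $\mathcal S'\subseteq\mathcal S$, and let $S=\sum_{i\in\mathcal S'}2^{-a}d_i+n$, where $n$ is any random vector with $\|n\|^2\le4^{-b}N$. We claim that

$$\mathbb I[S;S+2^{-b}Z\,|\,\mathcal F_0]\le5\gamma rN.\tag{IV.4}$$

Enumerate $\mathcal S'$ as $i_1,i_2,\dots$. Let $\theta_\nu=\tau_{i_1}+\dots+\tau_{i_{\nu-1}}$, and let $\theta$ be the sum of all the lags in $\mathcal S'$. Telescoping twice gives

$$S=u_t-u_{t-\theta}+\sum_{\mu<\nu}\nabla_{i_\mu}\nabla_{i_\nu}u_{t-\theta_\mu}+n.$$

Pass the four terms through independent Gaussian channels with $\sigma=2^{-b-1}$. The outputs add up to $S+2^{-b}Z$, so the left side of (IV.4) is at most the sum of the four mutual informations.

By (IV.2), each second difference has squared norm at most $2\gamma cN/W$. For fixed $i\ne i'$, the vector $u_t-\nabla_i\nabla_{i'}u_t$ is a function of $x_t$. The chain rule and (IV.1) then give

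$$\mathbb I[u_t;u_t+\sigma Z|\mathcal F_0]\le\mathbb I[x_t;u_t|\mathcal F_0]+\|\nabla_i\nabla_{i'}u_t\|^2/\sigma^2,$$

and likewise at time $t-\theta$. Applying (IV.1) to the other two terms bounds the total by

$$4\gamma rN+4^{b+1}\big(2+\tfrac14|\mathcal S|^4\big)\frac{2\gamma cN}W+4N\le4\gamma rN+5N,$$

where we used (1) and (2). This proves (IV.4).

**Step 3: A saturated pair.** We obtain near independence by conditioning on a random number of exchangeable variables, an idea from [20], [21].

Let $K=(b+1)2^b\le4^b$. For each $(j,a)$, choose a uniformly random injection $\pi_{j,a}:[K]\to[M]$. For each $(j,a)$ and $k\in[K]$, choose a fair bit $\varepsilon_{j,a,k}$. These choices are independent of each other and of everything else. Let $\mathcal F$ be generated by them and $\mathcal F_0$. With independent noises $Z_k$, define the *packets*

$$v_k=\sum_{j,a}\varepsilon_{j,a,k}\,2^{-a}d_{(j,a,\pi_{j,a}(k))}+2^{-2b}Z_k,\qquad k\in[K].$$

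Permuting the packets, or flipping one specified bit, preserves the joint law of the auxiliary variables and the $\sigma$-field $\mathcal F$. These operations therefore preserve every MMSE formed from packets given $\mathcal F$ and other packets. We refer to this as symmetry.

Divide the packets into $b+1$ groups of size $2^b$. For $0\le p,h\le b$, let $\mathcal C_p$ be generated by $\mathcal F$ and the first $p$ groups, and let $S_h$ be the sum of the first $2^h$ packets of the last group. Set

$$F(p,h,\lambda)=m_1(2^\lambda S_h|\mathcal C_p)\in[0,D].$$

Now draw $p$ and $h$ uniformly from $\{0,\dots,b-1\}$ and $\lambda$ uniformly from $[0,b]$, independently of everything else. Let $\mathcal F'=\sigma(\mathcal F,p,h,\lambda)$, and let $\mathcal C$ be generated by $\mathcal F'$ and the first $p$ groups. Let $U=2^\lambda S_h$, and let $V$ be $2^\lambda$ times the sum of the first $2^h$ packets of group $p+1$. By symmetry and scaling,

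$$m_1(U|\mathcal C)=\mathbb EF(p,h,\lambda),\qquad m_{1/2}(U|\mathcal C)=\tfrac12\mathbb EF(p,h,\lambda+\tfrac12),$$
$$m_1(U+V|\mathcal C)=\mathbb EF(p,h+1,\lambda),$$

and the same holds with $U$ and $V$ exchanged.

Revealing $V$ lowers the MMSE of $U$ by no more than replacing $p$ by $p+1$. The average over $p$ telescopes, so the gap in (4a) is at most $D/b$. The average over $h$ also telescopes, so the gap in (4b) is at most $D/b$. Shifting $\lambda$ by $\frac12$ changes the average of $F$ by at most $D/(2b)$, so the gap in (4c) is at most $2D/b$. Hence $(U,V)$ is $\eta$-saturated given $\mathcal C$, with $\eta=2/b$.

For a square-integrable input to a Gaussian channel, the derivative of the mutual information in nats with respect to the signal-to-noise ratio is half the MMSE [22]. Substituting $4^\lambda$ for that ratio gives, for each $h$,

$$\int_0^bF(0,h,\lambda)\,d\lambda\le\mathbb I[S_h;S_h+2^{-b}Z\,|\,\mathcal F]\le5\gamma rN.$$

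The last inequality is (IV.4), applied for each value of the auxiliary choices. It applies because the added noise in $S_h$ has squared norm at most $2^{-3b}\ell N\le4^{-b}N$.

Since $F$ is non-increasing in $p$, Lemma 3 gives a projection $\Pi$, measurable with respect to $\mathcal B=\sigma(\mathcal C,V)$, with

$$\mathbb E\operatorname{rank}\Pi\le10\gamma rN/b=1500\gamma LN.\tag{IV.5}$$

**Step 4: Single responses are determined outside the range of $\Pi$.** Choose the scale $a=\lceil\lambda\rceil+\lfloor\frac18\log b\rfloor$, and let $\delta=2^{\lambda-a}$. Then

$$\tfrac12b^{-1/8}\le\delta\le2b^{-1/8}.$$

Let $k_*$ be the first packet of the last group. For each $j\in[\ell]$, write $d^j$ and $g^j$ for the response and the Gaussian with index $(j,a,\pi_{j,a}(k_*))$. The scale $a$ is uniform on $b$ of the $2b$ scales, and the copy is uniform on $[M]$. By (IV.3),

$$\sum_j\|d^j\|^2\le4\gamma cN.\tag{IV.6}$$

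Let $U^j$ be obtained from $U$ by flipping the bit $\varepsilon_{j,a,k_*}$. Then $U^j-U=\pm\delta d^j$, where the sign and $\delta$ are $\mathcal C$-measurable. The flip affects neither $V$ nor $\mathcal C$. By symmetry, applied for each value of $(p,h,\lambda)$, the pair $(U^j,V)$ is also $\eta$-saturated given $\mathcal C$.

Let $\mathcal O_j=\sigma(\mathcal B,\,U+Z,\,U^j+Z')$, with $Z,Z'$ independent. Apply Lemma 3 to $U$ and to $U^j$, subtract the two estimates, and divide by $\pm\delta$. This gives an $\mathcal O_j$-measurable vector $\bar d^j$ with

$$\|(I-\Pi)(d^j-\bar d^j)\|^2\le4b^{1/4}\cdot66^2\sqrt\eta\,D\le25000\,\ell Nb^{-1/4}.\tag{IV.7}$$

**Step 5: The same observations say little about the source.** We claim that

$$\mathbb I[g^j;\mathcal O_j]\le2^{-b}N+4b^{-1/4}\|d^j\|^2.\tag{IV.8}$$

Since $g^j$ is independent of $\mathcal F'$, we may condition on $\mathcal F'$. Let $\mathcal D$ be the list of all packets, with the term containing $d^j$ removed from packet $k_*$.

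By Cauchy–Schwarz, (IV.3) and (2), the noiseless part of each packet in $\mathcal D$ has squared norm at most $4b\ell\gamma cN\le2^{b-1}N$. By (IV.1) and data processing,

$$\mathbb I[(g_i)_{i\in\mathcal S};\mathcal D\,|\,\mathcal F']\le4^b\cdot2^{b-1}N\cdot2^{4b}=2^{7b-1}N.$$

Fix all the variables generating $\mathcal F'$ except $\pi_{j,a}(k_*)$. This index remains uniform over at least $M/2$ values, and $\mathcal D$ does not depend on it. The $g_i$ are independent, so their individual mutual informations with $\mathcal D$ sum to at most their joint mutual information with $\mathcal D$. Averaging gives

$$\mathbb I[g^j;\mathcal D|\mathcal F']\le2^{7b}N/M=2^{-b}N.$$

Given $\mathcal D$ and $\mathcal F'$, both $\mathcal B$ and one of $U,U^j$ are known, and the other differs from it by $\delta d^j$. By (IV.1), the two noisy observations add at most $\|\delta d^j\|^2$ bits. This proves (IV.8).

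Let $\tilde g^j=g^j-\mathbb E[g^j|\mathcal O_j]$ and $\Gamma_j=\mathbb E[\tilde g^j(\tilde g^j)^\intercal|\mathcal B]$. The maximum-entropy property of the Gaussian gives $-\mathbb E\ln\det\Gamma_j\le2\,\mathbb I[g^j;\mathcal O_j]$. In particular, $\Gamma_j$ is almost surely invertible. The whitened vector $\hat g^j=\Gamma_j^{-1/2}\tilde g^j$ satisfies

$$\mathbb E[\hat g^j|\mathcal O_j]=0,\qquad\mathbb E[\hat g^j(\hat g^j)^\intercal|\mathcal B]=I.$$

Since $2(1-\sqrt x)\le-\ln x$, we also have

$$\|\hat g^j-g^j\|^2=2\,\mathbb E\operatorname{tr}(I-\Gamma_j^{1/2})\le2\,\mathbb I[g^j;\mathcal O_j].$$

Summing over $j$ and using (IV.6), (IV.8) and $\ell\le c$,

$$\sum_j\|\hat g^j-g^j\|^2\le34\,\gamma cNb^{-1/4}.\tag{IV.9}$$

**Step 6: The completion.** Define a random matrix $X$ by its block columns

$$X_j=\mathbb E[d^j(\hat g^j)^\intercal|\mathcal B].$$

The coordinates of $\hat g^j$ are conditionally orthonormal. Bessel's inequality thus gives $\mathbb E\|\mathbb E[Y(\hat g^j)^\intercal|\mathcal B]\|_F^2\le\|Y\|^2$ for every random vector $Y$. We apply it three times.

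First, taking $Y=d^j$ and using (IV.6),

$$\mathbb E\|X\|_F^2\le4\gamma cN=12\gamma q^2LN.\tag{IV.10}$$

Second, $Y=P_jd^j-E_j\hat g^j$ produces $P_jX_j-E_j$. By (IV.3) and (IV.9),

$$\mathbb E\operatorname{def}(X)\le4\gamma cN/W+68\gamma cNb^{-1/4}\le72\gamma cNb^{-1/4}.$$

Third, $Y=(I-\Pi)(d^j-\bar d^j)$ produces $(I-\Pi)X_j$, because $\Pi$ is $\mathcal B$-measurable and $\mathbb E[\hat g^j|\mathcal O_j]=0$. By (IV.7),

$$\mathbb E\|(I-\Pi)X\|_F^2\le25000\,\ell^2Nb^{-1/4}.$$

We have $\operatorname{def}(\Pi X)\le2\operatorname{def}(X)+2\|(I-\Pi)X\|_F^2$, as well as $c\le3\ell^2$ and $b^{1/4}=10^{12}\gamma^2\ell^2$. Therefore

$$\mathbb E\operatorname{def}(\Pi X)\le10^5\gamma\ell^2Nb^{-1/4}=10^{-7}N/\gamma.\tag{IV.11}$$

By Markov's inequality, with probability at least $\frac14$ none of the three quantities in (IV.5), (IV.10) and (IV.11) exceeds four times its bound. For such an outcome,

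$$\operatorname{rank}(\Pi X)\le6000\gamma LN,\qquad\|\Pi X\|_F^2\le48\gamma q^2LN,\qquad\operatorname{def}(\Pi X)\le\frac N{16\cdot6000\gamma}.$$

Thus $\Pi X$ is a $6000\gamma$-completion. $\square$
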